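# HubSampler: Joint Sampling of Two Directed Random Networks without a Matching Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To measure the union of two social networks by crawling, one must learn how they overlap. We study the cost of doing so from links alone. The networks are correlated directed random graphs on $n$ people, with constant average degree $\lambda$ and a fraction $s$ of links in common. A query returns the outgoing links of one account.

Let $\alpha\approx0.338$ be Otter's constant. For $0<s^2<\alpha$ and every $\lambda$, we prove that an adaptive crawler needs $n^{3/4}/\mathrm{polylog}\,n$ queries to detect the correlation, to estimate the merged average degree, or to match even one person. We also give a crawler, HubSampler, that performs all three tasks with $n^{3/4+O_s(1/\log\lambda)}$ queries when $\lambda$ is large. For $s^2>\alpha$ and large $\lambda$, the cost is $n^{1/2+o(1)}$. Thus, in the limit of large degree, the optimal query exponent jumps from $1/2$ to $3/4$ at Otter's constant. All bounds count queries and allow unlimited computation.

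## 1. INTRODUCTION

An online social network records only some of the relationships of its users, and researchers can usually crawl only a small part of it. Shuai, Yang, Shen, Yu and Chen [16] therefore proposed crawling several networks jointly. They take the correctly merged network as the ground truth, and ask how many accounts must be crawled to estimate its statistics with a guaranteed probability of success.

Their analysis assumes an oracle that matches accounts with a given accuracy. When profiles are uninformative, matches must come from the crawled links. The accuracy then depends on the crawl, and a crawler can steer toward accounts that look promising. This paper asks what the best such strategy achieves. There are two difficulties.

**Sampling quality under adaptivity.** Two crawls of $q$ accounts meet in about $q^2/n$ people. For $q\gg\sqrt n$, a lower bound must show that all these meetings together reveal nothing. It must do so although the crawled graphs contain many cycles and the crawler chooses where to look.

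**Finding a match cheaply.** When local neighborhoods cannot certify a match, common cycles still can, at a cost of about $\sqrt n$ queries per account. Applying such a test to the $\sqrt n$ random accounts needed for one meeting costs as much as reading both networks.

Our contributions, all for the directed model of Section 3, are as follows.

- For $0<s^2<\alpha$ and any $\lambda$, a crawler with $n^{3/4}/\log^C n$ queries has vanishing advantage in distinguishing correlated networks from independent ones. Its chance of matching one person also vanishes (Theorem 2).
- For $s\ge s_0>0$ and $\lambda\ge(2/s_0)^{30}$, HubSampler detects the correlation, matches a person, and estimates the merged average degree within $o(1)$. It uses $n^{3/4+7\log(2/s_0)/\log\lambda}$ queries (Theorem 4).
- For $s^2>\alpha$ and large $\lambda$, the same crawler with a known tree test needs only $n^{1/2+\varepsilon}$ queries (Theorem 5). This determines the large-degree exponent on both sides of the threshold (Corollary 6).

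Section 2 discusses earlier work. Section 3 proves the lower bounds, Section 4 analyzes HubSampler, and Section 5 states what remains open.

## 2. RELATED WORK

Correlated random graphs were proposed as a model of account matching by Pedarsani and Grossglauser [14]. For fully observed undirected graphs, detection by common subgraphs is studied in [3, 18]. Counting trees detects correlation when $s^2>\alpha$ [11], and low-degree polynomials give evidence of computational hardness below that value [4]. We use the theory of correlated trees of Ganassali, Massoulié and Lelarge [5] and of Ganassali, Massoulié and Semerjian [6]. Our $n^{1/2+\varepsilon}$ bound is largely a consequence of their work. The two bounds at exponent $3/4$ are the main results here.

Huang and Yang [9] find the sample size for detection from uniformly sampled induced subgraphs. Their sampling is nonadaptive and their degrees grow polynomially. Goldreich [7] determines the query complexity of testing isomorphism for bounded-degree graphs with small components. Access through outgoing links is a standard model in property testing [2].

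Several ingredients have precedents. High-degree vertices are classical anchors for matching [1], and Mossel and Xu [12] match vertices through large neighborhoods. Collisions at scale $\sqrt n$ underlie the tester of Goldreich and Ron [8]. Wan and Xu [17] collect cycles between subtrees of one exploration to detect planted signs in a single graph. The entropy averaging in Lemma 3 is in the spirit of information bounds for adaptive data analysis [15].

## 3. SAMPLING QUALITY

Fix $\lambda>0$ and $s\in[0,1)$, and put $\mu=\lambda s$. Each of $n$ people has one account in $G_1$ and one in $G_2$. Independently, each person has $\mathrm{Poi}(\mu)$ *common* links, which appear in both networks, and $\mathrm{Poi}(\lambda-\mu)$ private links in each network. The head of each link is an independent uniformly random person. The ground truth contains every link once, so its average out-degree is $\lambda(2-s)+o(1)$ with high probability (whp).

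The accounts of each network are named by an independent uniform permutation of $[n]$. Let $\pi$ send a person's name in $G_1$ to their name in $G_2$. A query to an account returns the names of the heads of its links, in random order. A crawler knows $n$ and $\lambda$, may be randomized, and may query any account of either network at any time. Write $\mathbb P_s$ for the law of the experiment. Under $\mathbb P_0$ the networks are independent.

We repeatedly use the Mecke formula for Poisson processes [10]. It computes an expected sum over tuples of distinct points by inserting the points, weighted by their intensities, into an unconditioned copy of the process.

### 3.1 Non-Overlap Sampling

For lower bounds we may assume that the crawler is deterministic, since our estimates are uniform over crawlers. By adding queries, we may assume that it queries sets $S_1,S_2$ of exactly $q$ accounts each, without repetition, and that its proposed match $(u^*,x^*)$ lies in $S_1\times S_2$. Define

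$$\psi(d,d',k)=e^{\mu}(s/\lambda)^k(1-s)^{d+d'-2k}.$$

Consider the two lists of one person, of lengths $d$ and $d'$. Let $M$ be a matching of size $k$ between their positions. Say that $\pi$ *respects* $M$ if it maps each matched head to its partner. In that case, the probability of these lists with common links $M$ is

$$\frac{e^{\mu-2\lambda}\mu^k(\lambda-\mu)^{d+d'-2k}}{d!\,d'!\,n^{d+d'-k}}.$$

Dividing by the probability under $\mathbb P_0$, and writing $d_u$ for the degree of $u$, gives the likelihood ratio of a transcript:

$$Z=\mathbb E_\pi\prod_{u\in S_1:\ \pi(u)\in S_2}\ \sum_{M}\psi(d_u,d_{\pi(u)},|M|)\,n^{|M|}\,\mathbf 1\{\pi\text{ respects }M\}.\tag{1}$$

Let $Z^*\le Z$ be the same expression with the extra factor $\mathbf 1\{\pi(u^*)\ne x^*\}$. Call a crawler *blind* if its transcripts under $\mathbb P_s$ and $\mathbb P_0$ have total variation distance $o(1)$, and its proposed match is correct with probability $o(1)$. The distance equals $\mathbb E_0(1-Z)_+$, and the probability of a wrong match equals $\mathbb E_0Z^*$. Hence a crawler is blind if

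$$Z^*\ge1-o(1)\quad\text{whp under }\mathbb P_0.\tag{2}$$

**Theorem 1.** *For all $\lambda$ and $s$, every crawler with $o(\sqrt n)$ queries is blind.*

**Proof.** Permutations with $\pi(S_1)\cap S_2=\emptyset$ contribute at least $1-q^2/n$ to $Z^*$. ∎

### 3.2 Overlap Sampling and Clusters

For rooted ordered trees $t,t'$ with root degrees $c,c'$ and child subtrees $t_i,t'_j$, put $L_0=1$ and

$$L_d(t,t')=\sum_M\psi(c,c',|M|)\prod_{(i,j)\in M}L_{d-1}(t_i,t'_j),\tag{3}$$

where $M$ ranges over partial matchings of the children. A *GW tree* is a Galton–Watson tree with $\mathrm{Poi}(\lambda)$ offspring. The *correlated pair* of trees is the pair seen from the two accounts of one person if every link leads to a new person. Let $A_k$ count the unlabeled rooted trees with $k$ vertices. We use three published facts.

- **(F1)** [5, Lemma 2.1; 6, Theorem 4] Up to depth $d$, $L_d$ is the density of the correlated pair relative to two independent GW trees. Averaging $L_d$ over either tree gives $1$. For independent GW trees, $\mathbb EL_d^2\le R:=\sum_{k\ge1} A_ks^{2k-2}$.
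- **(F2)** [13] The series $\sum_kA_kx^k$ has radius of convergence $\alpha$ and equals $1$ at $x=\alpha$. Thus $s^2R<1$ when $s^2<\alpha$.
- **(F3)** [6, Theorem 3; 5, Theorem 1] If $s^2>\alpha$ and $\lambda\ge\lambda(s)$, then $\mu>1$ and the correlated pair satisfies $\liminf_d\mu^{-d}\log L_d>0$ with positive probability.

For the rest of Section 3, assume $0<s^2<\alpha$ and draw the transcript from $\mathbb P_0$. Put $\delta=q/n$, and let $D=O(\log n)$ be the least integer with $(s^2R)^D\le n^{-3}$.

A link is *known* once its tail has been queried. An *ancestor* of $v$ is an account, possibly $v$ itself, from which $v$ is reached by at most $D$ known links. A *collision link* is one whose head, when the link is revealed, is a queried account or the head of an earlier link.

**Lemma 1.** *There is an integer $c=c(\lambda,s)\geq1$ such that, for $a=\lceil\log n\rceil^c$ and $q\le n^{3/4}$, the following event $\mathcal E$ holds whp.*

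1. *Every returned list has at most $a$ entries, and every account has at most $a$ ancestors.*
2. *There are at most $aq\delta$ collision links, and at most $aq\delta$ pairs of known links with the same head.*

**Proof.** The degree bound is a Poisson tail bound. Both counts in part 2 have expectation $O(q\delta)$, since each new head is uniform.

Let $D_0=\lfloor\log n/(8\log(2+\lambda))\rfloor$. Suppose that nine accounts have the same distance $\ell\le D_0$ to $v$ along known links. Shortest paths then form a tree directed toward $v$, with at most $9D_0$ links and nine queried leaves. Such trees have $\mathrm{polylog}\,n$ shapes.

Insert one shape at uniformly random names. Even a crawler that knows the background network and the names of the nonleaves can locate a leaf only by querying it. Each query finds a new leaf with probability at most $18/n$, so all nine are found with probability at most $(18\delta)^9$. By the Mecke formula, the expected number of such trees is at most

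$$n^{1+o(1)}(2+\lambda)^{9D_0}\delta^9\le n^{-1/8+o(1)}.$$

So whp at most $8D_0+1$ accounts reach any given account within $D_0$ links. Iterating bounds the number of ancestors by $(8D_0+1)^{\lceil D/D_0\rceil}$, a fixed power of $\log n$. ∎

From now on set

$$q=\lfloor n^{3/4}/a^9\rfloor,\qquad p=a^8\delta,\qquad m=pq,\qquad K=a^5m.$$

Then $q\delta^3\le a^{-36}$ and $K^2/n\le a^{-10}$.

**Definition 1.** A *cluster* $\Gamma$ is a rooted tree whose nodes are pairs of accounts, one from each network, with root in $S_1\times S_2$. A node in $S_1\times S_2$ is *inner*. It carries a partial matching $M$ between the positions of its two lists, and its children are the matched pairs of heads. Other nodes are leaves. No account appears twice, and every node has depth less than $D$.

The weight $w(\Gamma)$ is $1/n$ times the product of $\psi(d_u,d_x,|M|)$ over inner nodes $(u,x)$. Let $\mathcal L(u,x)$ be $n$ times the total weight of the clusters rooted at $(u,x)$.

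**Lemma 2.** *Let $\xi$ range over families of account-disjoint clusters that avoid $u^*$ and have at most $a^3q\delta$ nodes in total. Let $k(\xi)$ be the number of queried accounts covered by $\xi$. Then*

$$Z^*\ge(1-o(1))\sum_\xi e^{-q\delta-q\delta^2+\delta k(\xi)}\prod_{\Gamma\in\xi}w(\Gamma).$$

**Proof.** Expand (1) according to the set of pairs of $\pi$ in $S_1\times S_2$ and their matchings $M$. All terms are nonnegative, and distinct families give distinct terms.

Suppose $\xi$ has $N$ nodes and covers $k_i$ accounts of $S_i$. Put $q_i=q-k_i$. Its term requires $\pi$ to contain $N$ given pairs, which has probability at least $n^{-N}$. Its matchings contribute $n^{N-|\xi|}$. Together with the factors $\psi$, this gives at least $\prod w(\Gamma)$.

The remaining $q_1$ accounts of $S_1$ must avoid the remaining $q_2$ accounts of $S_2$. The logarithm of this conditional probability is

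$$\sum_{i<q_1}\log\Big(1-\frac{q_2}{n-N-i}\Big)\ge-q\delta-q\delta^2+\delta(k_1+k_2)-O\Big(q\delta^3+N\delta^2+\frac{N^2}n\Big).$$

The error term is $o(1)$. Finally, $u^*$ is one of the $q_1$ remaining accounts, so $\pi(u^*)\ne x^*$. ∎

### 3.3 Subsampling an Adaptive Crawl

We need the average of $\mathcal L$ over $S_1\times S_2$ to precision $o(1/(q\delta))$. A subsample of about $m$ accounts on each side gives this precision, and $m\ll\sqrt n$ lets us compare it with independent trees.

When an account is queried, give it the least positive integer *color* not used by its other ancestors at that time. On $\mathcal E$ there are at most $a$ colors. Fix one color in each network, and list the accounts of these colors in query order as $u_1,u_2,\dots$ and $x_1,x_2,\dots$. For $i,j\in[q]$, put $X_{ij}=\mathcal L(u_i,x_j)-1$ if both accounts exist, and $X_{ij}=0$ otherwise.

Let $I,J\subseteq[q]$ contain each index independently with probability $p$, independently of the crawl. Write $X_{I,J}$ for the corresponding submatrix. For a matrix $Y$, define

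$$\|Y\|^2=\sum_{i,j}Y_{ij}^2+\sum_i\Big(\sum_jY_{ij}\Big)^2+\sum_j\Big(\sum_iY_{ij}\Big)^2+\Big(\sum_{i,j}Y_{ij}\Big)^2.$$

**Lemma 3.** *For each pair of colors, $\mathbb P_0\big(\mathcal E\text{ and }\|X_{I,J}\|^2>a^3m^2\big)=O(a^{-3})$.*

**Proof.** Let $v_t$ be the account queried at time $t\le2q$, let $d_t$ be its degree, and let $\mathcal F_t$ be the transcript through time $t$. The *unfolding* of an account is the tree of walks of length at most $D$ from it along known links.

We build a forest, starting with one unlabeled root for each member of $I$ and of $J$. A node is *open* if it is unexpanded and has depth less than $D$. Expanding a node labeled $v_t$ gives it $d_t$ children, labeled by the list of $v_t$. At time $t$ do the following, breaking ties by a fixed order.

1. If $v_t=u_i$ with $i\in I$, or $v_t=x_j$ with $j\in J$, label that root by $v_t$.
2. If an open node has label $v_t$, expand it. This is a *live* expansion.
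3. For each new child in turn, run a *replay*: for $t'=1,\dots,t-1$, if an open node in that child's subtree has label $v_{t'}$, expand it.

Halt as soon as the forest has more than $K$ nodes. Also halt before time $t$ if $\mathcal F_{t-1}$ violates a bound in Lemma 1.

*Step 1: the forest consists of the unfoldings.* The label $W$ at which a replay starts is uniform, given $\mathcal F_{t-1}$, $I$, $J$, $d_t$ and the earlier heads in the same list. Call $W$ *unlucky* if in $\mathcal F_{t-1}$ it is an ancestor of the tail of a collision link, or of a label already in the forest. Here we ignore the child itself and its later siblings. At most $a(K+aq\delta)\le2aK$ values are unlucky. There are at most $K$ replays, so an unlucky label occurs with probability at most $2aK^2/n$.

Suppose none occurs. We claim that after each time step the labels are distinct and each labeled root carries its unfolding. A newly labeled root cannot repeat a label, because it would then have another ancestor of its own color. The unfolding of $W$ avoids existing labels and has no collision link. Its accounts are therefore distinct, and their query times increase away from $W$. The replay thus recovers it to the required depth. The claim follows by induction.

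On $\mathcal E$, there are at most $2qa(a+1)$ pairs consisting of an account and a queried ancestor. The sampled roots therefore reach $O(a^2m)$ accounts in expectation. By Markov's inequality, the size limit causes a halt with probability $O(a^{-3})$. So on $\mathcal E$, outside probability $O(a^{-3})$, the final forest consists of the unfoldings and has distinct labels.

*Step 2: the forest is nearly an exploration of independent trees.* The *record* consists of $I,J$ and one entry for each expansion. An entry has a header followed by the degree. The header gives the node, the query time used, and the replay, if any, to which the entry belongs. The record contains no account names.

Define an *ideal record* by keeping the conditional law of each header, or of stopping, given the past, and drawing each degree independently from $\mathrm{Poi}(\lambda)$. It stops on histories that are impossible for the real record. By the chain rule, the relative entropy of the real record from the ideal one is the expected sum, over entries, of

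$$\mathrm{KL}\big(\text{law of the degree given the past and the header}\ \big\|\ \mathrm{Poi}(\lambda)\big).$$

Live entries contribute zero.

Consider the $i$-th replay. Let $H$ comprise the record at its start, its time $\tau$ and its starting node, with a null symbol in place of these if the replay never occurs. Keep $I,J$ in $H$ in either case. Given $I,J$, the entropy of $H$ is $O(K\log n)$. Since $I,J$ are independent of the crawl, the mutual information satisfies $\mathsf I(\mathcal F_{2q};H)=O(K\log n)$.

The label $W$ is uniform and independent of $(H,\mathcal F_{\tau-1})$. For $t<\tau$, the triple $(H,W,\mathcal F_{t-1})$ determines whether this replay uses time $t$. It also determines the past and the header of that entry. Time $t$ can be used only if $W$ is one of the at most $a$ ancestors of $v_t$. By convexity of relative entropy, the replay contributes at most

$$\frac an\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{law}(d_t\mid H,\mathcal F_{t-1})\,\|\,\mathrm{Poi}(\lambda)\big)=\frac an\sum_t\mathsf I(d_t;H\mid\mathcal F_{t-1})\le\frac an\,\mathsf I(\mathcal F_{2q};H).$$

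Summing over replays gives $O(a^2K^2/n)=O(a^{-8})$. By Pinsker's inequality, the two records have total variation distance $O(a^{-4})$.

*Step 3: moments.* The ideal record is an adaptive exploration of independent GW trees $T_i$ ($i\in I$) and $T'_j$ ($j\in J$). Put

$$\hat L_{ij}=\mathbb E[L_D(T_i,T'_j)\mid\text{record}].$$

By (F1), the variables $L_D(T_i,T'_j)-1$ are orthogonal and have variance at most $R$. Jensen's inequality gives $\mathbb E\|\hat L-1\|^2\le4Rm^2$, where $1$ is subtracted entrywise.

Also by (F1), $\hat L$ obeys recursion (3), with value $1$ whenever either node is unexpanded. Suppose the forest consists of unfoldings with distinct labels. Then the terms of $\hat L_{ij}$ that match no nodes at depth $D$ sum to $X_{ij}+1$. It remains to bound the other terms.

For nodes $v\in T_i$ and $y\in T'_j$ at depth $D$, the terms of $L_D(T_i,T'_j)$ that match $v$ with $y$ sum to

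$$F(v,y)=(s/\lambda)^D\prod_{l<D}L_{D-l}(t_l,t'_l).$$

Here $t_l$ is the subtree at the depth-$l$ ancestor of $v$ with the branch toward $v$ removed, and $t'_l$ is defined likewise. This uses $\psi(d,d',k)=(s/\lambda)\psi(d-1,d'-1,k-1)$. The Mecke formula gives

$$\mathbb E\sum_{i,j}\sum_{v,y}F(v,y)^2\le m^2\lambda^{2D}(s/\lambda)^{2D}R^D\le m^2n^{-3}.$$

The other terms total at most $\sum\mathbb E[F(v,y)\mid\text{record}]$, summed over pairs of depth-$D$ nodes present in the forest. If the size limit is respected, there are at most $K^2$ such pairs. By the Jensen, Cauchy–Schwarz and Markov inequalities, this total exceeds $1$ with probability at most $K^2m^2n^{-3}\le1/n$. Otherwise $\|X_{I,J}\|\le\|\hat L-1\|+2$.

Markov's inequality for $\|\hat L-1\|^2$, combined with Steps 1 and 2, completes the proof. ∎

We now pass from the subsample to the whole crawl. Given $\mathcal P\subseteq S_1\times S_2$, call a cluster *allowed* if its root is in $\mathcal P$. Let $\Lambda$ be the total weight of the allowed clusters. Let $\nu_v$ be the total weight of those whose root contains the account $v$.

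**Lemma 4.** *Whp, $\mathcal E$ holds and there is a set $\mathcal P$ such that*

$$\max_v\nu_v\le2\delta,\qquad\sum_v(\nu_v-\delta)_+=O(\sqrt{q\delta}),\qquad\Lambda\ge q\delta-o(1).$$

**Proof.** By Lemma 3 and Markov's inequality, whp $\mathcal E$ holds and the following is true for all $a^2$ pairs of colors: the event $\mathcal G=\{\|X_{I,J}\|^2\le a^3m^2\}$ fails with probability at most $a^{-1/2}$ over $I,J$. Fix such a transcript and a pair of colors. A *line* is a row or a column.

Consider any event determined by $I,J$ that fails with probability $\epsilon=o(1)$. Let $\epsilon_i,\epsilon'_j,\epsilon_{ij}$ be its failure probabilities given $i\in I$, given $j\in J$, and given both. Bessel's inequality for the sampling indicators gives

$$p\sum_i(\epsilon_i-\epsilon)^2+p\sum_j(\epsilon'_j-\epsilon)^2+p^2\sum_{i,j}(\epsilon_{ij}-\epsilon_i-\epsilon'_j+\epsilon)^2\le\epsilon.$$

Call a line *bad* if its conditional failure probability exceeds $1/8$. Call an entry on no bad line *bad* if $\epsilon_{ij}>1/2$. There are $o(1/p)$ bad lines and $o(1/p^2)$ bad entries, so the sample avoids all of them with probability $1-o(1)$.

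Apply this to $\mathcal G$. Erase the bad lines and entries by setting them to zero, and call the result $X'$. Then

$$\tfrac12p^2\sum_{i,j} X'^2_{ij}\le\mathbb E\big[\mathbf 1_{\mathcal G}\|X_{I,J}\|^2\big]\le a^3m^2,$$

so $\sum X'^2_{ij}\le2a^3q^2$.

Let $r'_v$ be the sum of line $v$ of $X'$. The sampled part of this sum has mean $pr'_v$. The squared deviations from these means, summed over sampled lines, have expectation at most $4a^3m^2$. Together with $\mathcal G$, this shows that

$$\sum_{v\text{ sampled}}r_v'^2\le4a^4q^2$$

with probability $1-o(1)$. Erase the lines that are bad for this new event, and call the result $Y$. The remaining lines satisfy $\sum r_v'^2\le8a^4q^2/p$. By Cauchy–Schwarz, the last erasure changes their sums by amounts whose squares total at most $2\sum X'^2_{ij}/p$. Hence the squared line sums of $Y$ total $O(a^4q^2/p)$.

The sum of $Y$ over $I\times J$ has mean $p^2\sum Y_{ij}$. Its variance is at most

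$$p^3\,O(a^4q^2/p)+p^2\sum Y_{ij}^2=O(a^4m^2).$$

With probability $1-o(1)$ this sum equals the sum of $X_{I,J}$ and has absolute value at most $a^{3/2}m$. Chebyshev's inequality therefore gives $|\sum Y_{ij}|=O(a^2q/p)$. Only $o(q/p)$ entries were erased.

Assemble the matrices $Y$ for all pairs of colors into one matrix on $S_1\times S_2$, with line sums $r_v$. Its total is $O(a^4q/p)$ in absolute value, it has $o(a^2q/p)$ erased entries, and $\sum r_v^2=O(a^7q^2/p)$. Let $\mathcal P$ consist of the unerased entries that lie on no line with $r_v>q$.

Then $\nu_v\le\min(2\delta,\ \delta+|r_v|/n)$. Cauchy–Schwarz and $p=a^8\delta$ give $\sum|r_v|/n=O(\sqrt{q\delta})$. The lines with $r_v>q$ carry weight at most $2\sum r_v^2/(qn)$. Thus $\Lambda\ge q\delta-O(a^7\delta/p)=q\delta-O(1/a)$. ∎

### 3.4 Overlap Sampling without a Matching Oracle

**Theorem 2.** *Fix $\lambda>0$ and $0<s<\sqrt\alpha$. There is $C=C(\lambda,s)$ such that every crawler with at most $n^{3/4}/\log^Cn$ queries is blind.*

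**Proof.** Take $C=9c+1$ and pad the crawler to $q$ queries in each network. Fix a transcript satisfying Lemma 4. We verify (2).

We have $\Lambda\le2q\delta$. The allowed clusters containing a given account have total weight at most $\rho:=2a\delta$, because each is rooted at one of its ancestors.

Let $\Pi$ be a Poisson process of allowed clusters with intensity $w$. Give each point $\Gamma$ an independent uniform priority $t_\Gamma\in[0,1]$. Say that $\Gamma$ *beats* another point $\Gamma'$ if $\Gamma$ contains an account $v$ of the root of $\Gamma'$, and either $v$ is not in the root of $\Gamma$ or $t_\Gamma>t_{\Gamma'}$.

Suppose two points share an account and neither beats the other. Following both toward their roots shows that they use two different links with the same head. The expected number of such pairs is at most $aq\delta\rho^2=o(1)$. The expected number of triples of distinct points in which the first beats the second and the second beats the third is at most $\Lambda(2\rho)^2=o(1)$.

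Suppose neither configuration occurs. Then two points that beat each other overlap no third point. Let $\xi$ contain all unbeaten points and one point from each such mutual pair. The clusters of $\xi$ are disjoint, and every point of $\Pi\setminus\xi$ is beaten by a member of $\xi$.

Whp, $\xi$ also has the following properties.

1. It avoids $u^*$ and has at most $a^3q\delta$ nodes. Indeed, $\Pi$ covers $u^*$ with probability at most $\rho$, and has at most $q\rho(a+1)$ nodes in expectation.
2. The sum of $(\nu_v-\delta)_+$ over covered accounts is at most $1/a$. Its expectation is $O(\rho\sqrt{q\delta})=O(a^{-17})$.
3. We have $2\delta\sum_{\Gamma\in\xi}(1-t_\Gamma)\ge\delta\Lambda-1/a$. The same expression for $\Pi$ has mean $\delta\Lambda$ and variance $O(q\delta^3)$. Removing beaten points lowers it by at most $4\delta\rho\Lambda=O(aq\delta^3)$ in expectation.

Call a disjoint family with priorities *typical* if it has these three properties. The intensity of the points beaten by a typical family $\xi$ is at most

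$$\delta k(\xi)-2\delta\sum_{\Gamma\in\xi}(1-t_\Gamma)+\sum_{v\text{ covered}}(\nu_v-\delta)_+\le\delta k(\xi)-\delta\Lambda+2/a.$$

We have shown that whp $\Pi$ contains a typical family that beats all its other points. Count such families with the Mecke formula. Since $(1+\delta)\Lambda\ge q\delta+q\delta^2-o(1)$, Lemma 2 gives

$$1-o(1)\le\sum_\xi e^{-\Lambda-\delta\Lambda+\delta k(\xi)+2/a}\prod_{\Gamma\in\xi}w(\Gamma)\le(1+o(1))Z^*,$$

where $\xi$ ranges over the families of that lemma. ∎

In particular, any two values $s,s'<\sqrt\alpha$ are indistinguishable with $n^{3/4}/\mathrm{polylog}\,n$ queries. Consider estimating the merged average degree within a fixed error smaller than $\lambda|s-s'|/2$. The probability of success, which is the sampling quality of [16], is at most $1/2+o(1)$ for one of the two values. This holds however the budget is divided between the networks.

## 4. HUBSAMPLER

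HubSampler applies an expensive test only to accounts of unusually high degree. Near degree $\log n/\log\log n$, Poisson tails have the same polynomial order for every constant mean. An account of such degree therefore has a partner of such degree with probability $n^{-o(1)}$.

In this section we identify accounts with people for the analysis. The *row* of a person is the set of all their links.

### 4.1 Size-Constrained Sampling

**Definition 2.** A *pair test of exponent $b<1$* takes an account in each network. It explores outgoing links from each account separately, with at most $n^b$ queries each, and then accepts or rejects. It is invariant under renaming accounts.

The test is *sound* if it accepts the accounts of two given distinct people with probability at most $n^{b-1}$. Let $\mathcal A_v$ be the event that it accepts the two accounts of person $v$. The test is *complete* if $\zeta=\mathbb P_s(\mathcal A_v)$ is bounded away from zero and $\mathbb P_s(\mathcal A_v\cap\mathcal A_{v'})=\zeta^2+o(1)$ for $v\ne v'$.

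**Algorithm 1 (HubSampler).** The input is a pair test of exponent $b$ and a constant $\gamma>0$ with $b+3\gamma<1$. Put $\beta=b+2\gamma$.

1. Query each account of each network independently with probability $\varphi=n^{(\beta+\gamma-1)/2}$.
2. Call a sampled account a *hub* if its degree is at least $\beta\log n/\log\log n$.
3. For $d=1,2$, form all pairs of walks of length $d$, one from a hub of $G_1$ and one from a hub of $G_2$. Let $X_d$ count the pairs whose endpoints the test accepts.
4. If $X_1=0$, report independence. Otherwise output an accepted pair of accounts and the estimate $2\lambda-X_2/X_1$.

Abort if the number of queries would exceed $n^{(1+b)/2+2\gamma}$.

**Theorem 3.** *If $s>0$ and the test is sound and complete, then whp HubSampler outputs a correct match and estimates the merged average degree within $o(1)$. If $s=0$ and the test is sound, then whp it reports independence.*

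**Proof.** A Poisson variable with any fixed positive mean reaches the hub threshold with probability $n^{-\beta+o(1)}$. Each endpoint is explored only once. So Step 3 uses $\varphi n^{1-\beta+b+o(1)}=o(\varphi n)$ queries in expectation, and whp the crawler does not abort.

Fix $d$ and people $u,x$, possibly equal, and condition on their being hubs in specified networks. Expose their rows and, if $d=2$, the rows of their out-neighbors. The number of exposed links has all moments $n^{o(1)}$, and exceeds $\log^3n$ with probability $n^{-\omega(1)}$. Outside probability $n^{-1+o(1)}$, the exposed heads are distinct and differ from $u$ and $x$. The endpoints of the walks then have unexposed rows.

Resampling the exposed rows produces unconditioned networks. A test on given endpoints behaves identically in both versions unless it queries an exposed person. By symmetry in the unconditioned networks, this has probability at most $n^{b-1+o(1)}$. Up to this error, the probabilities in Definition 2 remain valid for the endpoints.

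Call a pair of walks *genuine* if both are the same walk of common links. When the exposed heads are distinct, every other pair ends at two distinct people. Summing over $u\ne x$ and over $u=x$, the expected number of accepted pairs that are not genuine is at most

$$\varphi^2\big(n^{2-2\beta}+n^{1-\beta}\big)n^{b-1+o(1)}=n^{-\gamma+o(1)}.$$

So whp every accepted pair is genuine. This settles the case $s=0$.

For $s>0$, let $Y_u$ count the accepted genuine pairs of length $d$ starting at $u$. Let $\kappa$ be the expectation of the number of common links of $u$ times the indicator that $u$ is a hub in both networks. Then $n\kappa=n^{\gamma+o(1)}$. The same exposure and completeness give, for $u\ne x$,

$$\mathbb EY_u=(\zeta+o(1))\mu^{d-1}\kappa,\qquad\mathbb EY_uY_x=(1+o(1))(\mathbb EY_u)^2,\qquad\mathbb EY_u^2\le n^{o(1)}\kappa.$$

By Chebyshev's inequality, $X_d=(1+o(1))n\kappa\zeta\mu^{d-1}$ whp. Hence $X_1>0$ and $X_2/X_1=\mu+o(1)$. ∎

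### 4.2 Matching by Collisions

The next test splits a large neighborhood into branches and records which branches meet. The two accounts of one person inherit many of the same meetings.

**Theorem 4.** *Fix $s_0\in(0,1)$ and $\lambda\ge(2/s_0)^{30}$, and put $\eta=\log(2/s_0)/\log\lambda$. There is a crawler with at most $n^{3/4+7\eta}$ queries that has the following guarantees. For every fixed $s\in[s_0,1)$, whp it outputs a correct match and estimates the merged average degree within $o(1)$. For $s=0$, whp it reports independence.*

**Proof.** Note that $\eta\le1/30$. We construct a test of exponent $b=1/2+13\eta$ and apply Theorem 3 with $\gamma=\eta/4$. Put $\mu_0=\lambda s_0/2=\lambda^{1-\eta}$ and

$$h=\lceil5\eta\log_\lambda n\rceil,\qquad r=\lceil(\tfrac12-\eta)\log_\lambda n\rceil,\qquad\ell=h+r,$$
$$k=\lceil n^{4\eta}\rceil,\qquad g=\lceil\mu_0^r\rceil,\qquad f=\lceil k^2g^2/n\rceil.$$

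Then $\lambda^\ell=\Theta(n^{1/2+4\eta})$ and $n^{-3\eta}\le g^2/n=o(1)$. In particular, $f\ge kn^\eta$.

*The test.* From a given account, query its *ball*, the accounts at distance at most $\ell$ from it. Stop and reject if the ball has more than $\lambda^\ell\log n$ accounts. This has probability $o(1)$.

A *tip* is an account reached by exactly one walk of length at most $\ell$, that walk having length $\ell$. Its *branch* is the account reached after $h$ steps of the walk. Discard branches with more than $\lambda^r\log n$ tips.

Form a *collision graph* on the remaining branches. Join two branches if some account outside the ball receives exactly two links from tips, one from each of the two branches. Accept if the two collision graphs have isomorphic subgraphs, not necessarily induced, with $k$ vertices and $f$ edges.

*Rejection.* Let $\mathcal C_v$ be the event that a walk of $h$ common links starts at $v$. We bound the acceptance probability for starting people $w,z$ in two cases: when $w\ne z$, and when $w=z$ and $\mathcal C_w$ fails.

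Call a tip *shared* if its person lies in both balls. Suppose an edge of the first collision graph uses a shared tip. Then $G_1$ contains a subgraph $\Theta$ formed by two paths of length $\ell+1$ from $w$, which share only an initial segment and their endpoint. The expected number of such subgraphs is at most $h\lambda^{2\ell+2}/n$.

There is also a walk in $G_2$ of length at most $\ell$ from $z$ to the shared tip. If $z=w$ and $\mathcal C_w$ fails, this walk cannot use only links of $\Theta$. So in both cases one of the following holds:

- $z$ is a vertex of $\Theta$ other than $w$;
- a path of between $1$ and $\ell$ links of $G_2$, none in $\Theta$, leads from $\{z\}\cup\Theta$ to $\Theta$. Its two ends may coincide.

By the Mecke formula, this requirement multiplies the expected count by at most $n^{o(1)}\lambda^\ell/n$. The same argument applies to the second collision graph. Hence a shared tip is used with probability at most

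$$n^{o(1)}\lambda^{3\ell}/n^2=n^{-1/2+12\eta+o(1)}.$$

Now expose the rows of all people at distance less than $\ell$ from $w$ in $G_1$ or from $z$ in $G_2$. This determines the balls, tips and branches. The rows of unshared tips remain independent and unexposed.

Distinct edges of a collision graph have distinct witnessing accounts. So $f$ prescribed edges all arise from unshared tips with probability at most $\theta^f$, where

$$\theta=n(\lambda^{r+1}\log n/n)^2=n^{-2\eta+o(1)}.$$

These bounds use disjoint rows in the two networks, so they multiply. The probability of acceptance through unshared tips is at most

$$n^{2k}\binom{k^2}{f}\theta^{2f}\le n^{2k}(3n^{3\eta}\theta^2)^f=n^{-\omega(1)}.$$

This proves soundness for every $s$. It also gives $\mathbb P_s(\mathcal A_v\setminus\mathcal C_v)=o(1)$.

*Acceptance.* Let $s\ge s_0$, so that $\mu\ge2\mu_0$, and start both explorations at $v$. Since $\mu^h,\mu^r=o(\sqrt n)$, any two explorations of common links to these depths from distinct people couple whp with independent $\mathrm{Poi}(\mu)$ branching processes. Thus $\mathbb P_s(\mathcal C_v)$ has a positive limit, and the events $\mathcal C_v$ are asymptotically pairwise independent. It remains to show that $\mathbb P_s(\mathcal C_v\setminus\mathcal A_v)=o(1)$.

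The size of generation $j$ of this branching process, divided by $\mu^j$, has a positive limit on survival. So on $\mathcal C_v$, whp the common walks of length $h$ form a tree with $N\ge\mu^h/\log\log n$ endpoints. Each of these paths has at least $2g$ extensions to common paths of length $\ell$ with probability bounded below. These events are asymptotically pairwise independent by the same coupling. By Chebyshev's inequality, $\Omega(N)$ of them occur whp.

If a common path of length $\ell$ does not end at a tip in both networks, some other path of length at most $\ell$ in one network leaves it and returns to it. As above, the expected number of such common paths is at most $n^{o(1)}\mu^\ell\lambda^\ell/n$. This is $o(g\mu^h/\log\log n)$, because $\mu^r/g=O(n^{\eta/2})$. By the Mecke formula and Markov's inequality, the expected number of common paths of length $h$ ending at a discarded branch is at most $2\mu^h/\log n$.

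Since $N\gg k$, whp we can choose $k$ branches kept in both networks, and for each of them $g$ people who are its tips in both networks. This choice depends only on the exposed rows, and the rows of the chosen tips are unexposed.

Whp $n-o(n)$ people lie outside both balls and are not heads of exposed links. For each such person $y$, consider the event that $y$ receives exactly two links from unexposed rows in the balls, and that these are common links from chosen tips of two different branches. These events are independent, each with probability $(1-o(1))\binom k2(\mu g/n)^2$. Each occurrence gives an edge in both collision graphs, on a uniformly random pair of chosen branches.

Whp there are $(1+o(1))\mu^2k^2g^2/(2n)$ occurrences. This number is $o(k^2)$, so a $1-o(1)$ fraction of them give distinct edges. As $\mu\ge2$, there are at least $f$ common edges, and the test accepts. ∎

### 4.3 Matching by Trees

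**Theorem 5.** *Fix $\sqrt\alpha<s<1$, $\lambda\ge\lambda(s)$ and $\varepsilon>0$. A crawler with at most $n^{1/2+\varepsilon}$ queries, which is not told $s$, whp outputs a correct match and estimates the merged average degree within $o(1)$. Under $\mathbb P_0$, whp it reports independence.*

**Proof.** By Theorem 3 it suffices to give a test of any small exponent $b>0$. Let $d=\lceil(\log\log n)^2\rceil$ and explore both accounts to depth $d$. Reject if either exploration repeats an account or exceeds $n^{b}$ nodes. Otherwise accept if $L_d\ge n^2$ for some value $s'\in\{1/n,\dots,(n-1)/n\}$ of the correlation parameter in (3).

Depth-$d$ neighborhoods in the ground truth have expected squared size $n^{o(1)}$. For two distinct people, the explorations therefore couple with independent GW trees outside probability $n^{-1+o(1)}$. For independent trees, Markov's inequality and a union bound give acceptance probability at most $1/n$. Thus the test is sound.

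The two accounts of one person give the correlated pair whp. By (F3), with probability bounded below, $L_d\ge2n^2$ at the true value of $s$. Rounding $s$ to the grid changes each term of $L_d$ by a factor $\exp(O(n^{b-1}))$, so the test then accepts. The neighborhoods of two distinct people are asymptotically independent, which gives completeness. ∎

Let $\chi(\lambda,s)$ be the infimum of the exponents $x$ such that $n^x$ queries distinguish $\mathbb P_s$ from $\mathbb P_0$ with vanishing error.

**Corollary 6.** *In the directed model of Section 3,*

$$\lim_{\lambda\to\infty}\chi(\lambda,s)=\begin{cases}3/4,&0<s<\sqrt\alpha,\\[2pt]1/2,&\sqrt\alpha<s<1.\end{cases}$$

*The same limits hold for the task of outputting one correct match whp.*

**Proof.** Below the threshold, combine Theorem 2 with Theorem 4 for $s_0=s$. Above it, combine Theorems 1 and 5. ∎

## 5. CONCLUSION

For correlated directed random networks of large constant degree, joint sampling without a matching oracle has two regimes. Above Otter's threshold, the budget at which the two crawls first meet is nearly sufficient. Below it, the crawls reveal nothing about the correlation until they meet in nearly $\sqrt n$ people. Slightly beyond that point, hubs and common cycles recover it.

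Several questions remain open. We have not determined the exponent at a fixed $\lambda$ below the threshold, or at $s^2=\alpha$. The collision test searches for a common subgraph, and we do not claim that it runs in polynomial time. Finally, the proof of Theorem 2 uses the fact that clusters grow only along outgoing links. It does not cover undirected networks or queries that also reveal incoming links.
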